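\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large Is One Regression Enough?\\
A Short Proof of the Two-Proxy Bounds under\\ Nonclassical Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regressors in Economics are observed only through proxies. Araujo and Possebom bound the coefficient of such a regressor using two proxies with nonclassical errors, and they show that the first two moments of the data rule out no point of their interval. We give a short proof of this theorem based on the regression of the outcome on both proxies. The fitted value yields the main lower bound, and the residual yields a model attaining each point of the interval. The same argument shows that the interval is sharp for the entire distribution of the data and that one of the three terms in its lower bound is redundant.
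\end{abstract}

\section{Introduction}\label{Sintro}

Empirical work on agricultural productivity relies heavily on the FAO-GAEZ data, whose successive releases disagree with each other. \citet{AP}, henceforth AP, treat two releases as proxies for one latent regressor and let the measurement errors be correlated with that regressor. Their main theorem, Proposition 1, gives a closed-form interval for the coefficient of interest and shows that every point of the interval is compatible with the first two moments of the data.

Their proof works entry by entry with the covariance matrix of the latent variables. It expresses the entries in terms of the unknown coefficient, extracts seven lower bounds from principal minors and a sign restriction, and then eliminates four of them. For the converse, it proposes a latent covariance matrix and checks ten inequalities and nine moment equations, first for a positive coefficient and again for a zero coefficient. We know of no other proof.

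We start instead from the regression of the outcome on the two proxies. One application of the Cauchy--Schwarz inequality to the fitted value replaces the analysis of principal minors. For the converse, we leave the observed variables unchanged and build the outcome shock from the regression residual and independent noise. Since we construct random variables, there is no matrix whose positive semidefiniteness must be checked. Since we keep the observed variables, there are no moments to match. The proof invokes no result of AP.

The argument also proves more than the original statement. First, the interval is sharp in the usual sense \citep{Canay2017}, although AP describe it as not sharp. Second, the term of their lower bound that involves the quadratic formula can be deleted.

\medskip
\textbf{Related Literature.} The model, the assumptions and the bounds are due to AP. We also retain two short steps of their proof: the variance decomposition behind the upper bound, and the expansion of the covariance between the two measurement errors. Their result belongs to a tradition of second-moment bounds that includes \citet{Klepper1984} and \citet{Krasker1986}. More recently, \citet{Ogut2026} bound the coefficient of a latent regressor in a different model, with nonlinear measurements and mutually uncorrelated errors.

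Our tools are classical. The regression on all proxies is the subject of \citet{Lubotsky2006}, who study the sum of its coefficients, and \citet{Kim2023} optimize over linear combinations of two proxies to test for a zero effect. Our Cauchy--Schwarz step is the projection argument familiar from the volatility bound of \citet{Hansen1991}. Writing a latent variable as a linear function of the observables plus outside noise is the standard device in work on factor indeterminacy \citep{Guttman1955}, and \citet{Chalak2021} establish sharpness constructively in a linear model with classical measurement error. Our contribution is to fit these tools to AP's model and to find the identity that removes their quadratic term.

\medskip
\textbf{Paper Organization.} Section \ref{Sid} sets out the model and the theorem. Section \ref{Srec} draws the consequences for computation, and Section \ref{Sconc} sums up. Appendix \ref{AppProof} contains the complete proof.

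\section{Econometric Framework and Identification}\label{Sid}

Let $Y$, $Z_1$, $Z_2$ and $X$ be the residuals of the outcome, the two proxies and the latent regressor after linear projection on a row vector of covariates $W$ that includes a constant. AP denote them by $Y_{res}$, $Z_{1,res}$, $Z_{2,res}$ and $X^{*}_{res}$. They have mean zero and finite variance. The model is
\begin{equation}\label{EqModel}
Y=\beta X+\epsilon,\qquad Z_1=X+U_1,\qquad Z_2=X+U_2,
\end{equation}
where $\epsilon$ is the outcome shock and $U_1,U_2$ are the measurement errors. A \emph{data-generating process} consists of a coefficient $\beta$ and latent variables $(X,\epsilon,U_1,U_2)$, and it produces observables through Equation \eqref{EqModel}. For $k\in\{1,2\}$, write
\[
\sigma_k^2\coloneqq\Var(Z_k),\qquad
\sigma_{1,2}\coloneqq\Cov(Z_1,Z_2),\qquad
\sigma_{k,Y}\coloneqq\Cov(Z_k,Y).
\]

\subsection{Assumptions}

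The six assumptions are those of AP, with the same numbering.

\begin{assumption}[Exogenous Regressor]\label{A1}
$\Cov(X,\epsilon)=0$.
\end{assumption}

\begin{assumption}[Unit Scale]\label{A2}
$\Var(X)=1$.
\end{assumption}

\begin{assumption}[Known Sign]\label{A3}
$\beta\geq0$.
\end{assumption}

Thus $\beta$ measures the response of the outcome to one standard deviation of $X$, and it may be zero. The next two assumptions concern the measurement errors. Neither restricts their covariance with $X$.

\begin{assumption}[Exogenous Errors]\label{A4}
$\Cov(U_1,\epsilon)=\Cov(U_2,\epsilon)=0$.
\end{assumption}

\begin{assumption}[Nonnegatively Correlated Errors]\label{A5}
$\Cov(U_1,U_2)\geq0$.
\end{assumption}

The last assumption involves only observables. In particular, it makes the covariance matrix of the proxies positive definite.

\begin{assumption}[Regular Data]\label{A6}
$\Var(Y)$, $\sigma_1^2$ and $\sigma_2^2$ are strictly positive, $\sigma_{1,Y}\geq0$, $\sigma_{2,Y}\geq0$, $\sigma_{1,2}>-1$, and $\sigma_1^2\sigma_2^2\neq\sigma_{1,2}^2$.
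\end{assumption}

\subsection{Identification}

AP's bounds are
\[
UB\coloneqq\sqrt{\Var(Y)}
\qquad\text{and}\qquad
LB\coloneqq\max\{\ell_1,\ell_2,\ell_3\},
\]
where
\begin{gather*}
\ell_1\coloneqq\frac{\sigma_{1,Y}+\sigma_{2,Y}}{1+\sigma_{1,2}},
\qquad
\ell_2\coloneqq\frac{-B+\sqrt{B^2-4AC}}{2C},\\[4pt]
\ell_3\coloneqq\sqrt{\frac{\sigma_{1,Y}^2\sigma_2^2+\sigma_{2,Y}^2\sigma_1^2-2\sigma_{1,Y}\sigma_{2,Y}\sigma_{1,2}}{\sigma_1^2\sigma_2^2-\sigma_{1,2}^2}},
\end{gather*}
and
\begin{align*}
A&\coloneqq-(\sigma_{1,Y}-\sigma_{2,Y})^2,\\
B&\coloneqq-2\left[\sigma_{1,Y}(\sigma_2^2-\sigma_{1,2})+\sigma_{2,Y}(\sigma_1^2-\sigma_{1,2})\right],\\
C&\coloneqq(\sigma_1^2+1)(\sigma_2^2+1)-(\sigma_{1,2}+1)^2.
\end{align*}

\begin{proposition}\label{PropMain}
Let $(Y,Z_1,Z_2)$ satisfy Assumption \ref{A6}.
\begin{enumerate}
\item[(a)] If Equation \eqref{EqModel} and Assumptions \ref{A1}--\ref{A5} hold, then $LB\leq\beta\leq UB$.
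\item[(b)] If $LB>UB$, then no data-generating process satisfying Assumptions \ref{A1}--\ref{A5} reproduces the first two moments of $(Y,Z_1,Z_2)$.
\item[(c)] If $LB\leq UB$, then every $b\in[LB,UB]$ is the coefficient of a data-generating process that satisfies Assumptions \ref{A1}--\ref{A5} and reproduces the joint distribution of $(Y,Z_1,Z_2)$.
\end{enumerate}
Moreover, $\ell_2\leq\ell_3\leq UB$, so that $LB=\max\{\ell_1,\ell_3\}$.
\end{proposition}

\begin{proof}
The argument is given in Appendix \ref{AppProof}.
\end{proof}

AP's Proposition 1 consists of parts (a) and (b) and a weaker form of part (c), in which the process has to reproduce only the means, variances and covariances of the observables. That weaker property is their definition of exhausting the information in the first two moments. Parts (a) and (c) together say that the interval is sharp: no other feature of the data can shorten it. This conclusion is relative to Assumptions \ref{A1}--\ref{A5}, and further restrictions, such as a known support for the latent regressor, may give a smaller set.

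The bounds have a direct interpretation. The term $\ell_3$ is the standard deviation of the fitted value of $Y$ given the proxies. The inequalities $\ell_3^2\leq\beta^2\leq UB^2$ say that $X$ explains at least as much variance as its proxies do, and no more than the outcome has. The inequality $\beta\geq\ell_1$ expresses Assumption \ref{A5}.

\begin{remark}
Neither $\ell_1$ nor $\ell_3$ can be deleted, and the case in part (b) does occur. Let $Y=Z_1+Z_2+e$, where the summands are uncorrelated with variances $w$, $w$ and $1$. Then $\ell_1=2w$, $\ell_3=\sqrt{2w}$ and $UB=\sqrt{2w+1}$. We get $\ell_1<\ell_3$ at $w=1/8$, $\ell_3<\ell_1<UB$ at $w=3/4$, and $\ell_1>UB$ at $w=1$.
\end{remark}

\begin{remark}
The proof never uses the conditions $\sigma_{k,Y}\geq0$, and Assumption \ref{A5} enters it only through $\ell_1$. Without Assumption \ref{A5}, the sharp set is therefore $[\ell_3,UB]$. The steps that establish this do not depend on the number of proxies. They apply to any finite collection with a nonsingular covariance matrix, with $\ell_3$ read as the standard deviation of the fitted value.
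\end{remark}

\section{Recommendations to the Practitioner}\label{Srec}

The interval can be computed in three steps.
\begin{enumerate}
\item Partial the covariates out of the outcome and the proxies. The standard deviation of the residualized outcome is $UB$.
\item Regress the residualized outcome on both residualized proxies. Then $\ell_3=UB\cdot\sqrt{R^2}$, where $R^2$ is the coefficient of determination of this regression.
\item If Assumption \ref{A5} is imposed, raise the lower endpoint to $\ell_1$ whenever $\ell_1>\ell_3$.
\end{enumerate}
Only the third step can make the interval empty. Hence AP's specification check, $LB\leq UB$, reduces to the single inequality $\ell_1\leq UB$.

\section{Conclusion}\label{Sconc}

The bounds of Araujo and Possebom follow from splitting the outcome into its fitted value and its residual given the proxies. The fitted value limits how small the coefficient can be, and the residual provides a shock for every admissible coefficient. Because that shock is built from the data themselves, the bounds are sharp.

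\newpage
\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{PropMain}}\label{AppProof}

Section \ref{AppData} introduces the regression and proves that $\ell_2\leq\ell_3\leq UB$. Sections \ref{AppValid}, \ref{AppEmpty} and \ref{AppSharp} prove parts (a), (b) and (c).

\subsection{Data Restrictions}\label{AppData}

Let $\Sigma$ be the covariance matrix of $(Z_1,Z_2)$, and put $c\coloneqq(\sigma_{1,Y},\sigma_{2,Y})'$ and $\gamma\coloneqq\Sigma^{-1}c$. The fitted value and the residual of $Y$ given the proxies are
\[
P\coloneqq\gamma_1Z_1+\gamma_2Z_2
\qquad\text{and}\qquad
V\coloneqq Y-P.
\]
The residual $V$ is uncorrelated with $Z_1$ and $Z_2$, and hence with $P$. The formula for the inverse of a $2\times2$ matrix gives $c'\Sigma^{-1}c=\ell_3^2$. Therefore
\begin{equation}\label{EqReg}
\Cov(P,Y)=\Var(P)=\ell_3^2,
\qquad
\Cov(V,Y)=\Var(V)=UB^2-\ell_3^2.
\end{equation}
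In particular, $\ell_3\leq UB$. The following lemma is needed only because $\ell_2$ appears in AP's formula for $LB$.

\begin{lemma}\label{LemRedundant}
The number $\ell_2$ is well defined, and $\ell_2\leq\ell_3$.
\end{lemma}

\begin{proof}
Put $\Delta\coloneqq\det\Sigma>0$, $d\coloneqq\Var(Z_1-Z_2)>0$ and $g\coloneqq\gamma_1+\gamma_2$. The definitions of $C$ and $B$ read $C=\Delta+d$ and $B=-2\Delta g$. The pair $(P,Z_1-Z_2)$ has variances $\ell_3^2$ and $d$ and covariance $\sigma_{1,Y}-\sigma_{2,Y}$, so its covariance matrix has determinant $d\ell_3^2+A$. This pair is also the image of $(Z_1,Z_2)$ under a matrix of determinant $-g$, so $d\ell_3^2+A=\Delta g^2$. Thus, for every real $x$,
\begin{equation}\label{EqSquare}
Cx^2+Bx+A=\Delta\,(x-g)^2+d\,(x^2-\ell_3^2).
\end{equation}
Since $C>0\geq A$, the number $\ell_2$ is a real root of the left-hand side. The right-hand side is strictly positive for $x>\ell_3$, so $\ell_2\leq\ell_3$.
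\end{proof}

\subsection{The Coefficient Lies between the Bounds}\label{AppValid}

By Assumptions \ref{A1} and \ref{A4}, the shock $\epsilon$ is uncorrelated with both proxies, so
\begin{equation}\label{EqKey}
\Cov(Z_k,Y)=\beta\Cov(Z_k,X),\qquad k\in\{1,2\}.
\end{equation}
By Assumption \ref{A2}, $\Cov(U_1,U_2)=\Cov(Z_1-X,Z_2-X)=1+\sigma_{1,2}-\Cov(Z_1+Z_2,X)$. Multiplying by $\beta$ and using Equation \eqref{EqKey}, we obtain
\begin{equation}\label{EqErrors}
\beta\Cov(U_1,U_2)=(1+\sigma_{1,2})(\beta-\ell_1).
\end{equation}
This identity does not rely on Assumptions \ref{A3} and \ref{A5}. Under those assumptions its left-hand side is nonnegative, and so $\beta\geq\ell_1$ because $1+\sigma_{1,2}>0$.

Next, Equations \eqref{EqReg} and \eqref{EqKey} and the Cauchy--Schwarz inequality give
\[
\ell_3^2=\Cov(P,Y)=\beta\Cov(P,X)\leq\beta\,\ell_3,
\]
since $\beta\geq0$ and $\Var(X)=1$. Hence $\beta\geq\ell_3$; when $\ell_3=0$, this is Assumption \ref{A3}. By Lemma \ref{LemRedundant}, $\beta\geq LB$.

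Finally, $UB^2=\beta^2+\Var(\epsilon)$ by Assumptions \ref{A1} and \ref{A2}, so $\beta\leq UB$.

\subsection{No Data-Generating Process Exists if the Bounds Cross}\label{AppEmpty}

The bounds and Assumption \ref{A6} depend only on the covariance matrix of the observables. By part (a), a process that satisfies Assumptions \ref{A1}--\ref{A5} and reproduces this matrix has $LB\leq\beta\leq UB$. This is impossible when $LB>UB$.

\subsection{Every Value between the Bounds Is Attained}\label{AppSharp}

Fix $b\in[LB,UB]$ and put $v\coloneqq UB^2-b^2$. Since $0\leq\ell_3\leq b\leq UB$, Equation \eqref{EqReg} gives $0\leq v\leq\Var(V)$. Choose $t\in[0,1]$ with $t\Var(V)=v$. Enlarging the probability space if necessary, take a standard normal variable $N$ independent of the data, and define
\begin{equation}\label{EqShock}
\tilde\epsilon\coloneqq t\,V+\sqrt{(1-t)\,v}\;N.
\end{equation}
Then $\tilde\epsilon$ has mean zero, and
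\[
\Cov(\tilde\epsilon,Z_k)=0,\qquad
\Cov(\tilde\epsilon,Y)=t\Var(V)=v,\qquad
\Var(\tilde\epsilon)=tv+(1-t)v=v.
\]
It follows that $Y-\tilde\epsilon$ is uncorrelated with $\tilde\epsilon$ and has variance $UB^2-v=b^2$. In particular, $\tilde\epsilon=Y$ almost surely if $b=0$. Define
\[
\tilde X\coloneqq
\begin{cases}
(Y-\tilde\epsilon)/b&\text{if }b>0,\\
N&\text{if }b=0,
\end{cases}
\qquad\qquad
\tilde U_k\coloneqq Z_k-\tilde X.
\]
In both cases, $Y=b\tilde X+\tilde\epsilon$ and $Z_k=\tilde X+\tilde U_k$ almost surely, so this process produces the observed variables themselves.\footnote{It also reproduces the data before the covariates are partialled out. The variables $\tilde X$ and $\tilde\epsilon$ are linear combinations of $Y$, $Z_1$, $Z_2$ and $N$, so they are orthogonal to $W$ and equal their own residuals. The original outcome equals $W\alpha+b\tilde X+\tilde\epsilon$, where $\alpha$ is its projection coefficient on $W$. The covariates and the original proxies are unchanged.}

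In both cases, $\tilde X$ has unit variance and is uncorrelated with $\tilde\epsilon$. Together with $b\geq0$, this gives Assumptions \ref{A1}--\ref{A3}. Assumption \ref{A4} holds because $\tilde\epsilon$ is uncorrelated with both $Z_k$ and $\tilde X$. Only Assumption \ref{A5} remains. If $b>0$, Equation \eqref{EqErrors} applied to the new process gives
\[
\Cov(\tilde U_1,\tilde U_2)=(1+\sigma_{1,2})(b-\ell_1)/b\geq0.
\]
If $b=0$, then $\Cov(\tilde U_1,\tilde U_2)=\Cov(Z_1-N,Z_2-N)=\sigma_{1,2}+1>0$. \qed

\end{document}
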